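# Sharp Joint Error Bounds for the Entropic Approximation of Robust Equilibrium Constraints, with Exactness under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu approximate a program with semi-infinite complementarity constraints by means of a relaxation parameter $\tau$, an entropic risk parameter $\gamma$ and $N$ samples. Their error bound concerns the relaxed program and vanishes only as $\gamma\to\infty$. We bound the error relative to the original program, jointly in the three parameters. We assume a Lipschitz objective, an error bound with exponent $\theta$ and a relative equicontinuity condition. The last two are automatic for analytic constraints on subanalytic sets, when the index set has positive volume. Under strict complementarity at the solutions, the error is $O((\tau+\sqrt{\tau/\gamma})^\theta)$ for small $\tau$ and all $\gamma$ above a threshold, except with probability exponentially small in $N$. At $\tau=0$ the scheme is then exact with finite $\gamma$ and $N$. Without strict complementarity, under Lipschitz and $m$-dimensional mass conditions in the index, the error is $O((\sqrt\tau+\ln\gamma/\gamma+(\ln N/N)^{1/m})^\theta)$ with high probability. Both rates are attained. For analytic constraints in $n$ variables and a sampling density, $n+1$ samples almost surely recover the strictly complementary part of the feasible set at $\tau=0$, and $n$ samples need not.

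**Key words.** Entropic risk measure, robust equilibrium constraints, exact approximation, error bound, sample average approximation.

**AMS subject classifications.** 90C15, 90C31, 90C33, 90C34.

## 1. Introduction

This paper concerns the program

$$\text{(MPSICC)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad 0\le x\perp g(x,t)\ge0,\quad\forall t\in T.\tag{1.1}$$

Here $X\subset\mathbb R^n$ is compact, $T$ is a compact metric space, $f$ and $g$ are continuous, and the program is assumed feasible. Liu and Xu [6] first apply the Scholtes relaxation [10]:

$$\min_{x\in X_+}f(x)\quad\text{s.t.}\quad g_j(x,t)\ge0,\quad x_jg_j(x,t)\le\tau,\quad\forall j,\ \forall t\in T,\tag{1.2}$$

where $X_+:=X\cap\mathbb R^n_+$ and $\tau\ge0$. For a probability measure $Q$ on $T$ and $\gamma>0$, put $e^Q_\gamma(W):=\gamma^{-1}\ln\mathbb E_Q[e^{-\gamma W}]$. They then solve

$$\min_{x\in X_+}f(x)\quad\text{s.t.}\quad e^Q_\gamma(g_j(x,\cdot))\le0,\quad e^Q_\gamma(-x_jg_j(x,\cdot))\le\tau,\quad\forall j.\tag{1.3}$$

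The measure $Q$ is either a fixed $P$ with support $T$, or the empirical measure $P_N$ of an iid sample $t^1,\dots,t^N$ from $P$.

The feasible set, solution set and optimal value are denoted by $\mathcal F,X^*,v^*$ for (1.1), by $\mathcal F(\tau),X(\tau),v(\tau)$ for (1.2), and by $\mathcal F^Q_\gamma(\tau),X^Q_\gamma(\tau),v^Q_\gamma(\tau)$ for (1.3). Note that $\mathcal F=\mathcal F(0)\subset\mathcal F(\tau)\subset\mathcal F^Q_\gamma(\tau)$.

The main estimate of Liu and Xu [6, Theorem 3.1] assumes that $f$ is $L$-Lipschitz and that, on $X_+$,

$$d(x,\mathcal F(\tau))\le C_\tau r_\tau(x),\qquad r_\tau(x):=\max_{j,t}\max\{0,-g_j(x,t),x_jg_j(x,t)-\tau\}.\tag{1.4}$$

It also uses a tail condition: each of $-g_j(x,\cdot)$ and $x_jg_j(x,\cdot)$ is within $2\epsilon$ of its maximum with $P$-probability at least $\delta(\epsilon)>0$. In our normalization the estimate reads

$$v(\tau)-v^P_\gamma(\tau)\le LC_\tau\big(2\epsilon+|\ln\delta(\epsilon)|/\gamma\big).\tag{1.5}$$

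For polynomial tails this is of order $C_\tau\ln\gamma/\gamma$. Under an additional strict feasibility condition, [6, Theorem 3.2] gives convergence as $\gamma,N\to\infty$. Liu and Xu ask whether finite-sample statements like those of Calafiore and Campi [4] are possible without convexity.

Each parameter has been studied separately. Ralph and Wright [8] obtain rates $\tau$ and $\sqrt\tau$ for the Scholtes relaxation of finite programs. Xu, Wu and Ye [13] bound the error of entropic smoothing in semi-infinite programming. Finite-sample bounds on scenario values are given in [7] and, for general nonconvex minimax problems, in [2]. Residuals for semi-infinite complementarity problems are studied in [15].

The estimate (1.5) treats one inequality at a time. We use the fact that the two inequalities in (1.3) bound the mean of $g_j(x,\cdot)$ from opposite sides, so that together they control its variation. A related observation appears in [14]: once nonnegativity is imposed in every scenario, complementarity need only hold in the mean. In (1.3), nonnegativity is not imposed in any individual scenario.

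The contributions are as follows.

- **Continuous data.** Joint convergence needs none of the regularity conditions of [6]. Under the hypotheses of (1.5) and strict complementarity, we strengthen (1.5) for small $\tau$ and large $\gamma$ (Proposition 3.1).
- **Sharp joint rates.** Under conditions (A1)–(A3) of Section 2, Theorem 3.1 gives the rates in the abstract. With strict complementarity it also replaces $\ln\gamma/\gamma$ in (1.5) by the sharp order $\gamma^{-1}\ln(1+\sqrt{\gamma\tau})$. In a degenerate example with $\theta=1$ it gives total error $\ln\gamma/\gamma$, where (1.5) gives at best $\sqrt{\ln\gamma/\gamma}$.
- **Finite samples.** Under the same conditions, Theorem 3.2 gives guarantees on value and feasibility without convexity. Unlike those of [4], they depend on $P$ and measure feasibility by distance. Theorem 3.3 gives the threshold $n+1$ for analytic data.

Section 4 contains the lower bounds. They also show that the order $\ln\gamma/\gamma$ cannot be improved for fixed $\tau>0$.

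We write $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$. The metric of $T$ is $d_T$, its closed balls are $B(t,\rho)$, and $\|\cdot\|_\infty$ is the norm of $C(T)$. The symbol $\lesssim$ hides constants that depend only on the problem data and $P$.

## 2. Two-sided entropic estimates

### 2.1. Basic inequalities

**Lemma 2.1 (Control by the mean).** *Let $W\in C(T)$ satisfy $e^Q_\gamma(W)\le0$, and let $\mu:=\mathbb E_QW$. Then $\mu\ge0$ and*

$$\mathbb E_Q|W|\le\mu+\sqrt{8\mu/\gamma}.\tag{2.1}$$

*If $Q(W\le\min W+\epsilon)\ge\delta>0$, then*

$$\max(-W)\le\epsilon+\min\Big\{|\ln\delta|/\gamma,\ \sqrt{2\mu/(\gamma\delta)}\Big\}.\tag{2.2}$$

*Proof.* Integrate $e^{-u}\ge1-u+\frac12(-u)_+^2$ with $u=\gamma W$. This gives $\mathbb E_Q(-W)_+^2\le2\mu/\gamma$. Since $|W|=W+2(-W)_+$, (2.1) follows from the Cauchy–Schwarz inequality. If $b:=\max(-W)-\epsilon>0$, then $\delta e^{\gamma b}\le1$ and $\delta b^2\le2\mu/\gamma$, which is (2.2). ∎

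For $x\in\mathcal F^Q_\gamma(\tau)$, the lemma applies to the $2n$ *slack functions* $g_j(x,\cdot)$ and $\tau-x_jg_j(x,\cdot)$. Their largest negative part is $r_\tau(x)$. Their means are nonnegative, so

$$0\le x_j\mathbb E_Qg_j(x,\cdot)\le\tau.\tag{2.3}$$

By (2.1),

$$\mathbb E_Q|g_j(x,\cdot)|\le3\Big(\frac\tau{x_j}+\sqrt{\frac\tau{\gamma x_j}}\Big)\qquad\text{if }x_j>0.\tag{2.4}$$

Put $p(\rho):=\inf_tP(B(t,\rho))$ and $q(\rho):=p(\rho/2)/2$. Both are positive, by compactness and full support. We call $Q$ **$h$-fine** if $Q(B(t,\rho))\ge q(\rho)$ for all $t$ and all dyadic $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge h$. In particular $P$ is $0$-fine.

**Lemma 2.2 (Empirical mass of balls).** *For $\rho>0$,*
$$\operatorname{Prob}\Big\{\inf_tP_N(B(t,\rho))<q(\rho)\Big\}\le p(\rho/4)^{-1}e^{-Np(\rho/2)/8}.$$

*Proof.* Take a maximal set of points at mutual distances greater than $\rho/2$. Their $\rho/4$-balls are disjoint, so there are at most $1/p(\rho/4)$ points. Every $\rho$-ball contains one of their $\rho/2$-balls. Apply to each of these the Chernoff bound $\operatorname{Prob}\{\mathrm{Bin}(N,\alpha)\le N\alpha/2\}\le e^{-N\alpha/8}$. ∎

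### 2.2. Regularity conditions

The natural residual of (1.1) is
$$r(x):=\max_{j,t}|\min\{x_j,g_j(x,t)\}|.$$
Let $U$ be a neighborhood of $X^*$ in $X_+$. We use the following conditions.

**(A1)** There is a nondecreasing $\omega$ with $\omega(0+)=0$ such that, for $x\in U$ and all $j,t,t'$,
$$|g_j(x,t)-g_j(x,t')|\le\omega(d_T(t,t'))\,\big(\|g_j(x,\cdot)\|_\infty+r(x)\big).$$

**(A2)** $f$ is $L$-Lipschitz, and $d(x,\mathcal F)\le\kappa r(x)^\theta$ on $U$ for some $\kappa>0$ and $\theta\in(0,1]$.

**(A3)** The modulus $\omega$ is linear, and $p(\rho)\ge c\rho^m$ on $(0,1]$ for some $c,m>0$.

Define the continuous functions
$$\sigma(x):=\min_j\max\{x_j,\min_tg_j(x,t)\},\qquad\tilde\sigma(x):=\min_j\max\{x_j,\|g_j(x,\cdot)\|_\infty\}.$$
Condition **(SC)** is $\sigma>0$ on $X^*$. It says that every solution is strictly complementary for every $t$. The weaker condition **(WSC)** is $\tilde\sigma>0$ on $X^*$.

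We call the data **analytic** if $T\subset\mathbb R^k$ has positive Lebesgue measure and $g$ is real analytic on $O\times V$, where $O\supset X$ is open and $V\supset T$ is open and connected.

**Lemma 2.3 (Normal form).** *Let the data be analytic and fix $j$. There are finitely many open cubes $Y_l\subset\mathbb R^n$, compact sets $D_l\subset Y_l$ and analytic functions $H_l$ on $Y_l\times V$ such that:*

*(i) $\|H_l(y,\cdot)\|_\infty>0$ for all $y\in Y_l$;*

*(ii) every nonzero $g_j(x,\cdot)$ with $x\in X$ is a multiple of some $H_l(y,\cdot)$ with $y\in D_l$.*

The argument is the one used by Watanabe [12, Chapter 6] for log-likelihood ratios. It rests on Hironaka's theorem in the following form [3, Section 4]. Let $\varphi$ be analytic on an open set $O\subset\mathbb R^n$ and not identically zero on any component. Then there is a proper surjective analytic map $\pi$ from an $n$-dimensional analytic manifold onto $O$ such that $\varphi\circ\pi$ is locally a monomial times a nonvanishing function.

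*Proof.* The function $\varphi(x):=\int_Tg_j(x,t)^2dt$ is analytic. A nonzero analytic function on $V$ has a null zero set. Hence $g_j$ vanishes over every component of $O$ on which $\varphi\equiv0$, and we discard those components. The remaining part of $X$ is compact, and so is its preimage under $\pi$. Cover this preimage by finitely many compact sets $D$, each lying in a coordinate cube $Y$ centered at $0$ on which $\varphi(\pi(y))=y^{2\nu}b(y)$ with $b>0$. The exponents are even because $\varphi\ge0$.

Put $G(y,t):=g_j(\pi(y),t)$. Then $\|G(y,\cdot)\|_{L^2(T)}=|y^\nu|b(y)^{1/2}$. By Taylor's formula in $y_i$, the $y_i$-derivatives of $G$ of order less than $\nu_i$ vanish at $y_i=0$ for almost every $t\in T$, and therefore for all $t\in V$. Thus $H:=G/y^\nu$ extends analytically to $Y\times V$. By continuity, $\int_TH(y,t)^2dt=b(y)>0$ for all $y\in Y$. ∎

**Proposition 2.1 (Sufficient conditions).** *Condition (A1) holds in each of the following cases.*

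*(a) The functions $g_j(x,\cdot)$ lie in one finite-dimensional subspace of $C(T)$. The modulus can be taken linear if this subspace consists of Lipschitz functions.*

*(b) The data are analytic. The modulus can be taken linear. If $X$ and $T$ are also subanalytic, the error bound in (A2) holds on $X_+$ for some $\theta$.*

*(c) $\nabla_xg$ is continuous on $O\times T$ for an open $O\supset X$, (WSC) holds, and (A2) holds with $\theta=1$. The modulus can be taken linear if $g$ and $\nabla_xg$ are Lipschitz in $t$, uniformly in $x$.*

Case (a) covers polynomial dependence on $t$ of bounded degree. The inequality behind (b) is of a known Bernstein–Markov type, see [9].

*Proof.* Part (a). The unit ball of the subspace is compact, hence equicontinuous. In the Lipschitz case, the Lipschitz seminorm is bounded on it.

Part (b). On $D_l$, the functions $H_l(y,\cdot)$ are uniformly Lipschitz on $T$ and their norms are bounded away from zero. Hence, for some $\ell>0$,

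$$|g_j(x,t)-g_j(x,t')|\le\ell\,\|t-t'\|\,\|g_j(x,\cdot)\|_\infty,\qquad x\in X.\tag{2.5}$$

If $X$ and $T$ are subanalytic, then $r$ and $d(\cdot,\mathcal F)$ are continuous subanalytic functions on the compact set $X_+$, with the same zeros. For such a pair, the Łojasiewicz inequality [3, Theorem 6.4] gives $d(\cdot,\mathcal F)\le\kappa r^\theta$. We may take $\theta\le1$ because $r$ is bounded.

Part (c). Choose $a>0$ and shrink $U$ so that $\tilde\sigma(x)\ge a$ and $d(x,\mathcal F)<a$ on $U$. Arrange also that the segment from $x\in U$ to a nearest point $y\in\mathcal F$ lies in a fixed compact subset of $O$. Let $\omega_1$ be a modulus of continuity in $t$ for $g$ and $\nabla_xg$ on that subset.

If $\|g_j(x,\cdot)\|_\infty\ge a$, the modulus $\omega_1/a$ works. Otherwise $x_j\ge a$, so $y_j>0$ and $g_j(y,\cdot)\equiv0$. Integrating the gradient along the segment gives
$$|g_j(x,t)-g_j(x,t')|\le\omega_1(d_T(t,t'))\|x-y\|\le\kappa\,\omega_1(d_T(t,t'))\,r(x).\qquad∎$$

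## 3. Stability analysis

### 3.1. Stability in $\tau$ and $\gamma$

We begin with statements that do not use (A1)–(A3).

**Proposition 3.1 (Stability for continuous data).**

*(i) Let $\bar\tau\ge0$ and $\eta>0$. There are $\tau_0>\bar\tau$ and $\gamma_0,h_0>0$ such that*
$$\mathbb D(X^Q_\gamma(\tau),X(\bar\tau))\le\eta,\qquad0\le v(\bar\tau)-v^Q_\gamma(\tau)\le\eta$$
*whenever $\tau\in[\bar\tau,\tau_0]$, $\gamma\ge\gamma_0$ and $Q$ is $h_0$-fine.*

*(ii) Assume (SC). There are $a,\tau_0,\gamma_0>0$ such that $X^P_\gamma(0)=X^*$ for all $\gamma\ge\gamma_0$. If also $\tau\le\tau_0$ and the hypotheses of (1.5) hold, then*
$$v(\tau)-v^P_\gamma(\tau)\le LC_\tau\Big(2\epsilon+\min\Big\{\frac{|\ln\delta(\epsilon)|}\gamma,\sqrt{\frac{2\tau}{a\gamma\delta(\epsilon)}}\Big\}\Big).$$

*Proof.* Part (i). The compact sets $S_\nu:=\{x\in X_+:r_{\bar\tau}(x)\le\nu,\ f(x)\le v(\bar\tau)\}$ decrease to $X(\bar\tau)$ as $\nu\downarrow0$. Fix $\nu>0$ such that every $x\in S_\nu$ is within $\eta$ of $X(\bar\tau)$ and has $f(x)\ge v(\bar\tau)-\eta$.

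The slack functions have a common modulus of continuity. Choose a dyadic $h_0$ at which it is at most $\nu/3$, and put $\gamma_0:=3|\ln q(h_0)|/\nu$ and $\tau_0:=\bar\tau+\nu/3$. By (2.2), every $x\in X^Q_\gamma(\tau)$ has $r_\tau(x)\le2\nu/3$, and hence lies in $S_\nu$.

Part (ii). Take $a\in(0,1]$ with $a<\min_{X^*}\sigma$. By (i), $\sigma\ge a$ on $X^P_\gamma(\tau)$ for small $\tau$ and large $\gamma$. For a point $x$ of this set and each $j$, either $g_j(x,\cdot)\ge a$ or $x_j\ge a$.

If $\tau=0$, then (2.4) gives $g_j(x,\cdot)\equiv0$ whenever $x_j>0$. Thus $X^P_\gamma(0)\subset\mathcal F\subset\mathcal F^P_\gamma(0)$, which forces $X^P_\gamma(0)=X^*$. For general $\tau$, (2.3) shows that every slack function taking a negative value has mean at most $\tau/a$. Apply (2.2), then (1.4) and the Lipschitz continuity of $f$. ∎

From now on,
$$s:=\tau+\sqrt{\tau/\gamma}.$$

**Proposition 3.2 (Residual of the entropic feasible set).** *Assume (A1). Let $\rho_0$ be dyadic with $\omega(\rho_0)\le\frac14$, let $Q$ be $\rho_0$-fine, and let $a\in(0,1]$. Put $A:=6/q(\rho_0)$. For $\gamma\ge1$ and $x\in U\cap\mathcal F^Q_\gamma(\tau)$:*

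*(i) if $\sigma(x)\ge a$, then $r(x)\le As/a$;*

*(ii) if $\tilde\sigma(x)\ge a$, then $r(x)\le\max\{r_\tau(x),\,4A^2s/a^2\}$;*

*(iii) in all cases, $r(x)\le\max\{r_\tau(x),\,2A\sqrt\tau,\,2A/\gamma\}$.*

*Proof.* Suppose $r:=r(x)>0$, and let $j$ attain the maximum defining it. Put $Z:=g_j(x,\cdot)$ and $M:=\|Z\|_\infty$. Since $x_j\ge0$,

$$r=\max\big\{\max(-Z)_+,\ \min\{x_j,\max Z_+\}\big\}\le M.\tag{3.1}$$

By (A1), $|Z|\ge M-\frac14(M+r)\ge M/2$ on the $\rho_0$-ball around a maximizer of $|Z|$. Hence $\mathbb E_Q|Z|\ge q(\rho_0)M/2$, and (2.4) gives

$$M\le A\Big(\frac\tau{x_j}+\sqrt{\frac\tau{\gamma x_j}}\Big)\qquad\text{if }x_j>0.\tag{3.2}$$

In particular $r\le As/a$ if $x_j\ge a$.

Part (i). It remains to treat $\min Z\ge a$. Then (3.1) and (2.3) give $r\le x_j\le\tau/a$.

For the other two parts we may assume $r>r_\tau(x)$. Then (3.1) gives $r\le\min\{x_j,M\}$.

Part (ii). It remains to treat $M\ge a$. One of the two terms in the bracket of (3.2) is at least $a/(2A)$. Since $\gamma\ge1$, it follows that $r\le x_j\le4A^2\tau/a^2$.

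Part (iii). By (3.2), $r\le A(\tau/r+\sqrt{\tau/(\gamma r)})$. Thus $r^2\le2A\tau$ or $r^3\le4A^2\tau/\gamma$. Finally, $(\tau/\gamma)^{1/3}\le\max\{\sqrt\tau,1/\gamma\}$. ∎

We measure the total error of the scheme by
$$\mathcal E^Q_\gamma(\tau):=\max\big\{v^*-v^Q_\gamma(\tau),\ \mathbb D(X^Q_\gamma(\tau),\mathcal F)\big\}.$$

**Theorem 3.1 (Joint error bounds and exactness).** *Assume (A1) and (A2). There are $K,\tau_0,\gamma_0,h_0>0$ such that the following hold for all $\tau\in[0,\tau_0]$, $\gamma\ge\gamma_0$, $h\in[0,h_0]$ and all $h$-fine $Q$.*

*(i) Under (SC),*
$$\mathcal E^Q_\gamma(\tau)\le K\big(\tau+\sqrt{\tau/\gamma}\big)^\theta.$$
*In particular, $v^Q_\gamma(0)=v^*$ and $X^Q_\gamma(0)=X^*$.*

*(ii) Under (A3),*
$$\mathcal E^Q_\gamma(\tau)\le K\Big(\sqrt\tau+\frac{\ln\gamma}\gamma+h\Big)^\theta.$$
*If (WSC) also holds, $\sqrt\tau$ may be replaced by $\tau$.*

*(iii) Under (SC), (A3) and (1.4),*
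$$0\le v(\tau)-v^Q_\gamma(\tau)\le KC_\tau\Big(\frac{\ln(1+\sqrt{\gamma\tau})}\gamma+\tau h\Big).$$

Taking $f\equiv0$, so that the hypotheses are imposed along all of $\mathcal F$, turns (i) and (ii) into bounds on the Hausdorff distance between the feasible sets. If instead $f-v^*\ge\alpha\,d(\cdot,X^*)^k$ on $\mathcal F$ for some $\alpha,k>0$, projection onto $\mathcal F$ gives $\mathbb D(X^Q_\gamma(\tau),X^*)\le\mathcal E+(L\mathcal E/\alpha)^{1/k}$, where $\mathcal E=\mathcal E^Q_\gamma(\tau)$.

*Proof.* Under (SC) or (WSC), choose $a\in(0,1]$ and shrink $U$ so that $\sigma\ge a$ or $\tilde\sigma\ge a$ on $U$, respectively. Fix $\rho_0$ as in Proposition 3.2. Proposition 3.1(i) with $\bar\tau=0$ provides $\tau_0\le1$, $\gamma_0\ge3$ and $h_0\le\rho_0$ for which $X^Q_\gamma(\tau)\subset U$. Let $x\in X^Q_\gamma(\tau)$. By (A2),

$$v^*-f(x)\le L\,d(x,\mathcal F),\qquad d(x,\mathcal F)\le\kappa\,r(x)^\theta.\tag{3.3}$$

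Part (i). Combine (3.3) with Proposition 3.2(i). At $\tau=0$ we obtain $X^Q_\gamma(0)\subset\mathcal F\subset\mathcal F^Q_\gamma(0)$, so the solution sets coincide.

Part (ii). Let $\lambda$ be a common Lipschitz constant of those slack functions at $x$ that take a negative value. Let $0<\rho\le1$ with $\rho\ge h$. Apply (2.2) to each of these functions, using a ball around its minimizer with dyadic radius in $[\rho,2\rho]$. By (A3),

$$r_\tau(x)\lesssim\lambda\rho+(1+|\ln\rho|)/\gamma.\tag{3.4}$$

By (A1) and (A3) we can take $\lambda\lesssim1$. The choice $\rho=\max\{h,1/\gamma\}$ gives $r_\tau(x)\lesssim h+\ln\gamma/\gamma$. Now use (3.3) and Proposition 3.2(iii). Under (WSC), use Proposition 3.2(ii) and

$$s\le\tfrac32\tau+\tfrac1{2\gamma}.\tag{3.5}$$

Part (iii). Proposition 3.2(i) gives $r(x)\lesssim s$. Since $x_jg_j=\min\{x_j,g_j\}\max\{x_j,g_j\}$, we have $x_j\|g_j(x,\cdot)\|_\infty\lesssim s$ for all $j$. Thus $\|g_j(x,\cdot)\|_\infty\lesssim s$ when $x_j\ge a$. For the other indices $g_j(x,\cdot)\ge a$. Consequently $r_\tau(x)\lesssim s$, and by (A1) we can take $\lambda\lesssim s$ in (3.4).

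If $\gamma s\le1$, then $r_\tau(x)\lesssim s\lesssim\gamma^{-1}\ln(1+\gamma s)$. If $\gamma s>1$, then $s\le3\tau$ by (3.5), and (3.4) with $\rho=\max\{h,1/(\gamma s)\}$ gives
$$r_\tau(x)\lesssim\tau h+\gamma^{-1}\ln(1+\gamma s).$$
It remains to note that $1+\gamma s\le(1+\sqrt{\gamma\tau})^2$ and $v(\tau)-f(x)\le LC_\tau r_\tau(x)$. ∎

### 3.2. Sample average approximation

Fineness does not involve $\tau$ or $\gamma$, so a single event serves for all their values.

**Theorem 3.2 (Finite-sample guarantees without convexity).** *Let $Q=P_N$.*

*(i) With probability one, for every $\bar\tau\ge0$, we have $v^{P_N}_\gamma(\tau)\to v(\bar\tau)$ and $\mathbb D(X^{P_N}_\gamma(\tau),X(\bar\tau))\to0$ as $\gamma,N\to\infty$ and $\tau\to\bar\tau$ with $\tau\ge\bar\tau$, at arbitrary relative speeds.*

*(ii) Under (A1), (A2) and (SC), there is $K_1$ such that, with probability at least $1-K_1e^{-N/K_1}$, Theorem 3.1(i) holds simultaneously for all $\tau\le\tau_0$ and $\gamma\ge\gamma_0$.*

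*(iii) Under (A1)–(A3), there is $K_2$ with the following property. If $\beta\in(0,\frac12]$ and*
$$h:=\big(K_2\ln(N/\beta)/N\big)^{1/m}\le h_0,$$
*then, with probability at least $1-\beta$, the assertions of Theorem 3.1 hold with this $h$, simultaneously for all $\tau\le\tau_0$ and $\gamma\ge\gamma_0$.*

*Proof.* For fixed $h>0$, sum the bound of Lemma 2.2 over the finitely many dyadic $\rho\ge h$. The probability that $P_N$ is not $h$-fine is then exponentially small in $N$, which gives (ii). By the Borel–Cantelli lemma, almost surely, for every dyadic $h$ the measure $P_N$ is eventually $h$-fine. So (i) follows from Proposition 3.1(i).

Under (A3) the same sum is at most $K'h^{-m}e^{-Nh^m/K'}$ for a constant $K'$. With $K_2=2K'$ this equals $\beta^2/(2N\ln(N/\beta))\le\beta$. This proves (iii). ∎

For analytic data, the strictly complementary part of the feasible set is determined by a number of samples that does not depend on $T$.

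**Theorem 3.3 ($n+1$ samples).** *Let the data be analytic and let $P$ have a density. With probability one there is a finite $K$, depending on the sample sequence, such that*
$$\min\{1,\sigma(x)\}\,r(x)\le K\big(\tau+\sqrt{\tau/\gamma}\big)$$
*for all $N\ge n+1$, $\gamma>0$, $\tau\ge0$ and $x\in\mathcal F^{P_N}_\gamma(\tau)$. In particular, $\mathcal F^{P_N}_\gamma(0)$ and $\mathcal F$ coincide on the relatively open set $\{x\in X_+:\sigma(x)>0\}$.*

The dimension count below is in the spirit of Sontag's identification theorem [11]. Recent finite-measurement results for analytic models appear in [1, 5]. Applying the count to the normal form of Lemma 2.3 gives an equivalence of norms, so sampling causes no loss in the exponent.

*Proof.* Step 1. Fix one of the triples $(Y,D,H)$ of Lemma 2.3, and put
$$S_i:=\{y\in Y:H(y,t^1)=\dots=H(y,t^i)=0\},\qquad S_0:=Y.$$
Suppose that $S_{i-1}$ is covered by countably many connected analytic submanifolds of $Y$ of dimension at most $n-i+1$. Pick one point in each. For $P$-almost every $t^i$, the function $H(\cdot,t^i)$ is nonzero at all these points.

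The zero set of a nonzero analytic function on a connected manifold is covered by countably many connected analytic submanifolds of lower dimension. Indeed, in a chart, at each zero some partial derivative (possibly of order zero) vanishes and has nonzero gradient. Hence $S_i$ has a cover of dimension at most $n-i$, and $S_{n+1}=\emptyset$.

The tuples $(t^1,\dots,t^{n+1})$ with a common zero in $D$ form a compact set. By Fubini's theorem it has probability zero.

Step 2. Almost surely, the continuous function $\max_{i\le n+1}|H(y,t^i)|/\|H(y,\cdot)\|_\infty$ therefore has a positive minimum on $D$. There are finitely many triples, so for a random $c_0>0$,
$$\max_{i\le n+1}|g_j(x,t^i)|\ge c_0\|g_j(x,\cdot)\|_\infty,\qquad\forall x\in X,\ \forall j.$$

Step 3. By (2.5), Lemma 2.2 with $\rho=1/(2\ell)$, and the Borel–Cantelli lemma, there is almost surely an $N_0$ such that
$$\mathbb E_{P_N}|g_j(x,\cdot)|\ge\tfrac12q(\rho)\|g_j(x,\cdot)\|_\infty,\qquad\forall N\ge N_0,\ \forall x\in X,\ \forall j.$$
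For $n+1\le N<N_0$, Step 2 gives the same inequality with constant $c_0/N_0$. By (2.4), inequality (3.2) thus holds with one random $A\ge1$ for all $N\ge n+1$. The proof of Proposition 3.2(i) uses only (2.3), (3.1) and (3.2). When $\sigma(x)>0$, apply it with $a=\min\{1,\sigma(x)\}$. ∎

## 4. Sharpness and examples

We first compute the coefficient of $\sqrt{\tau/\gamma}$ for regular problems.

**Theorem 4.1 (Leading term).** *Assume (SC), (A2) with $\theta=1$, and $X^*\subset\operatorname{int}X$. Let $\nabla f$ and $\nabla_xg$ be continuous on $O$ and $O\times T$, respectively, for an open $O\supset X$. Fix $\gamma\ge\gamma_0$ and an $h_0$-fine $Q$, with the constants of Theorem 3.1. For $\bar x\in X^*$ put $I:=\{j:\bar x_j>0\}$. Suppose that, for every $\bar x\in X^*$, the vectors $\mathbb E_Q\nabla_{x_I}g_j(\bar x,\cdot)$ with $j\in I$ and $g_j\not\equiv0$ on $X\times T$ are linearly independent. Then*
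$$\lim_{\tau\downarrow0}\frac{v^*-v^Q_\gamma(\tau)}{\sqrt{2\tau/\gamma}}=\sup\{-\nabla f(\bar x)^\top u\}.$$
*The supremum is over $\bar x\in X^*$ and $u\in\mathbb R^n$ such that, with $\ell_j:=\nabla_xg_j(\bar x,\cdot)^\top u$,*

$$u_j=0\ \ (j\notin I),\qquad\mathbb E_Q\ell_j=0,\quad\bar x_j(1+\bar x_j)\,\mathbb E_Q\ell_j^2\le1\ \ (j\in I).\tag{4.1}$$

Theorem 3.1 applies by Proposition 2.1(c). The limit is positive exactly when, at some solution, $\nabla_{x_I}f$ lies outside the span of these mean gradients.

*Proof.* Put $\varepsilon:=\sqrt{2\tau/\gamma}$. Suppose $x=y+\varepsilon u+o(\varepsilon)$, where $y\in\mathcal F$ and $y\to\bar x\in X^*$. For $j\in I$ we eventually have $g_j(y,\cdot)\equiv0$, so $g_j(x,\cdot)=\varepsilon\ell_j+o(\varepsilon)$ uniformly on $T$. With $\mu_j:=\mathbb E_Qg_j(x,\cdot)$, expansion to second order gives

$$\begin{aligned}e^Q_\gamma(g_j(x,\cdot))&=-\mu_j+\tau\operatorname{Var}_Q\ell_j+o(\tau),\\ e^Q_\gamma(-x_jg_j(x,\cdot))&=x_j\mu_j+\tau\bar x_j^2\operatorname{Var}_Q\ell_j+o(\tau).\end{aligned}\tag{4.2}$$

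Step 1 (upper bound). Along a sequence attaining the upper limit, take $x\in X^Q_\gamma(\tau)$ and a nearest point $y\in\mathcal F$. By Theorem 3.1(i), $x-y=O(\varepsilon)$, and $f(x)\le v^*$. Hence a subsequence has the form above.

For $j\notin I$, (SC) and (2.3) give $y_j=0$ and $x_j=O(\tau)$, so $u_j=0$. For $j\in I$, (2.3) gives $\mu_j=O(\tau)$, so $\mathbb E_Q\ell_j=0$. Adding $x_j$ times the first line of (4.2) to the second, and using feasibility of $x$, yields the inequality in (4.1). Finally,
$$v^*-f(x)\le f(y)-f(x)=-\varepsilon\nabla f(\bar x)^\top u+o(\varepsilon).$$

Step 2 (lower bound). By scaling $u$, it suffices to treat pairs $(\bar x,u)$ for which the inequalities in (4.1) are strict. Choose $c_j>\mathbb E_Q\ell_j^2$ with $\bar x_jc_j+\bar x_j^2\mathbb E_Q\ell_j^2<1$. Consider the equations $\mu_j=c_j\tau$ for $j\in I$ with $g_j\not\equiv0$. Their residual at $\bar x+\varepsilon u$ is $o(\varepsilon)$. By linear independence and the implicit function theorem, they have a solution $x=\bar x+\varepsilon u+o(\varepsilon)$ with $x_j=0$ for $j\notin I$.

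For small $\tau$ this point lies in $X_+$. It satisfies the constraints of (1.3) for $j\in I$ by (4.2), and the others by (SC). Its objective value is $v^*+\varepsilon\nabla f(\bar x)^\top u+o(\varepsilon)$. ∎

In the examples, $T=[0,1]^m$, $P$ is uniform, $\tau\le\frac19$ and $\gamma\ge1$. A *design variable* is a coordinate with $g_j\equiv0$, implicitly translated so that it is at least $1$ on $X$. Examples 4.1–4.3 have $v^*=0$ and satisfy (A1)–(A3) with $U=X_+$ and $\theta=1$.

**Example 4.1 (Strict complementarity).** Fix $x_1=1$, take design variables $u\in[-1,1]$ and $w\in[0,1]$, and let $g_1=u+wt_1$ and $f=-w$. Then $\mathcal F=\{u=w=0\}$, $r\ge\frac12\max\{|u|,|u+w|\}$, and (SC) holds. Moreover $v(\tau)=-\tau$, and by Hoffman's bound (1.4) holds with $C_\tau$ independent of $\tau$.

Choose $u=e^Q_\gamma(wt_1)\in[-w,0]$, so that the first entropic constraint is tight. The second becomes $\Lambda(\gamma w)\le\gamma\tau$, where
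$$\Lambda(z):=\ln\mathbb E_Qe^{-zt_1}+\ln\mathbb E_Qe^{zt_1}\le\min\{z,z^2/4\},\qquad z\ge0.$$
The quadratic bound is Hoeffding's lemma. Thus $w=\max\{\tau,\sqrt{\tau/\gamma}\}$ is feasible, and for every $Q$,
$$v^*-v^Q_\gamma(\tau)\ge\tfrac12\big(\tau+\sqrt{\tau/\gamma}\big).$$

For $Q=P$, the function $\Lambda$ increases from $0$ to $\infty$, and
$$\Lambda(z)=z-2\ln\frac z{1-e^{-z}}\le z-2\ln(1+z/2).$$
The root of $\Lambda(z)=\gamma\tau$ is at least $2\sqrt{\gamma\tau}$, hence at least $\gamma\tau+2\ln(1+\sqrt{\gamma\tau})$. So $w=\tau+2\gamma^{-1}\ln(1+\sqrt{\gamma\tau})\le1$ is feasible, and
$$v(\tau)-v^P_\gamma(\tau)\ge2\gamma^{-1}\ln(1+\sqrt{\gamma\tau}).$$
This matches Theorem 3.1(i), and Theorem 3.1(iii) with $h=0$, uniformly in $\tau$ and $\gamma$.

**Example 4.2 (An active sign constraint).** Fix $x_1=0$, take design variables $w\in[0,\frac14]$ and $z\in T$, and let $g_1=\|t-z\|-w$ and $f=-w$. Then $r=w=d(x,\mathcal F)$ and $\|g_1\|_\infty\ge\frac14$, so (A1) and (WSC) hold. Feasibility in (1.3) means
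$$w\le-\gamma^{-1}\ln\mathbb E_Qe^{-\gamma\|t-z\|}.$$
The average of this expectation over $z\in T$ is at most $\gamma^{-m}\int_{\mathbb R^m}e^{-\|z\|}dz$. For large $\gamma$ and every $Q$, the error is therefore $\gtrsim\ln\gamma/\gamma$.

For $Q=P_N$, any $w\le\min\{\frac14,\min_i\|t^i-z\|\}$ is feasible. Divide $T$ into $\lceil(2N/\ln N)^{1/m}\rceil^m$ equal cubes. By the coupon collector theorem, some cube contains no sample with probability tending to one. Placing $z$ at its center gives an error $\gtrsim(\ln N/N)^{1/m}$.

The variant with $x_1=1$ and $g_1=(w-\|t-z\|)_+$ satisfies (SC) and (A2), yet $v^{P_N}_\gamma(0)<v^*$ for every sample. Hence (A1) cannot be dropped from Theorem 3.2(ii).

**Example 4.3 (A biactive pair).** Let $X=[0,1]$, $g=x$ and $f=-x$. The error is $\sqrt\tau$ for all $Q$ and $\gamma$. The best constant in (1.4) is $C_\tau=1/(2\sqrt\tau)$, and (1.4) fails at $\tau=0$.

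Errors in value add when we take products of examples and sum the objectives. Examples 4.2 and 4.3 together attain the general bound of Theorem 3.1(ii), and Examples 4.1 and 4.2 together attain its (WSC) version. This holds for $Q=P$ with $h=0$. It also holds, with probability tending to one, for $Q=P_N$ with the $h$ of Theorem 3.2(iii) at $\beta=1/N$.

In the first product, $\delta(\epsilon)\lesssim\epsilon^m$. Adding $v^*-v(\tau)$ to the right side of (1.5) therefore gives at best the order
$$\sqrt\tau+\frac{\ln\gamma}{\gamma\sqrt\tau}\ge2\sqrt{\ln\gamma/\gamma},$$
whereas the true error for $Q=P$ and $\tau\le\gamma^{-2}$ has order $\ln\gamma/\gamma$.

To obtain any $\theta\in(0,1)$, append a design variable that equals $|f(x)|^\theta$ on the new set $X$, and minimize its negative. The residual is unchanged, (A2) holds with exponent $\theta$, and the error in value is raised to the power $\theta$. Thus parts (i) and (ii) of Theorem 3.1 are sharp for every $\theta$.

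**Example 4.4 ($n$ samples do not suffice).** Let $m=1$, $X=[1,3]^n$, $f=\sum_ix_i$, $g_j\equiv0$ for $j\ge2$, and
$$g_1(x,t)=\Big(3n-\sum_ix_i\Big)\prod_{i=1}^n(x_i-1-t).$$
The data are analytic, $\sigma\ge1$ on $X$, and $\mathcal F=\{(3,\dots,3)\}$, so $v^*=3n$. If $N=n$, the point with $x_i=1+t^i$ is feasible for (1.3), whence $v^{P_N}_\gamma(0)\le2n$ for every sample and every $\gamma$. If $N\ge n+1$, Theorem 3.3 gives $v^{P_N}_\gamma(0)=3n$ for every $\gamma>0$, almost surely.
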